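\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Z}{\mathbb Z}
\newcommand{\C}{\mathbb C}
\newcommand{\cA}{\mathcal A}
\newcommand{\cH}{\mathcal H}
\newcommand{\cW}{\mathcal W}
\newcommand{\A}{\boldsymbol A}
\newcommand{\B}{\boldsymbol B}
\newcommand{\brho}{\boldsymbol\rho}
\newcommand{\per}{\mathrm{per}}
\newcommand{\rob}{\mathrm{rob}}
\DeclareMathOperator{\spec}{spec}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\numberwithin{equation}{section}

\title{Robust periodic stability and the Gel'fand--Berger--Wang formula for jump linear systems on lattices of every dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

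\begin{document}
\maketitle

\begin{abstract}
We consider linear systems on $\Z^n$ with finite-range coupling. Each site carries a time-independent mode, and the arrangement of the modes is free or obeys a constraint with a closing property. We prove three statements.
\begin{enumerate}
\item[(1)] For every $n$, such a system with finitely many modes is uniformly exponentially stable if and only if its periodic arrangements remain stable under all periodic perturbations of some fixed small size.
\item[(2)] If the coupling is irreducible and the modes satisfy a spanning condition, which independent on-site disorder guarantees, then the periodic arrangements determine the growth rate exactly. In particular, the outer boundary of the spectrum of the non-self-adjoint Anderson model with irreducible hopping lies in the closure of the periodic spectra, in every dimension.
\item[(3)] For $n\ge2$ the exact formula is false in general, even without constraints: an unstable system can be nilpotent in every periodic arrangement.
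\end{enumerate}
We also describe the whole spectrum by perturbed periodic operators when there is no constraint and the set of modes is connected. The positive results rest on zero-free determinants and analytic continuation of Green functions.

\medskip\noindent
\textit{Keywords:} jump linear system, robust periodic stability, Gel'fand--Berger--Wang formula, non-self-adjoint random operator, aperiodic tiling.

\noindent\textit{MSC 2020:} 93D09, 47B80, 47A10, 37B51.
\end{abstract}

\section{Introduction}\label{sec1}

This paper asks whether the stability of a linear system distributed over $\Z^n$ can be read from its periodic configurations. For a Markovian jump linear system, whose index set is the time axis, Dai~\cite{Dai} proved that uniform exponential stability is equivalent to robust periodic stability. He derived this from a Gel'fand--Berger--Wang formula. We show that on lattices of dimension at least two the formula fails, but a robust stability criterion survives. We also prove the formula under two explicit hypotheses, neither of which can be dropped.

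Fix integers $n,d\ge1$ and a number $R\ge1$. Let $|\cdot|$ be the Euclidean norm and $N=\{e\in\Z^n:|e|\le R\}$. Points of $\Z^n$ are \emph{sites}, and points of $V=\Z^n\times\{1,\dots,d\}$ are \emph{vertices}. For vertices $x,y$, the symbol $x-y$ denotes the difference of their sites. An operator $H$ on $\ell^2(V)=\ell^2(\Z^n;\C^d)$ has \emph{range $R$} if its entries $H(x,y)$ vanish for $|x-y|>R$. A \emph{period lattice} is a subgroup $\Gamma\subset\Z^n$ of finite index, and $s(\Gamma)$ is the length of its shortest nonzero vector.

\subsection{Jump linear systems on a lattice}

A \emph{mode} is a complex $d\times d|N|$ matrix $a=(a_e)_{e\in N}$, written in $d\times d$ blocks. A bounded field of modes $h$ on $\Z^n$ defines an operator
\[
(Hu)(i)=\sum_{e\in N}h(i)_e\,u(i+e),
\]
and with it the discrete-time and continuous-time systems
\begin{equation}\label{system}
u_{t+1}=Hu_t\qquad\text{and}\qquad\dot u=Hu .
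\end{equation}

Let $X\subset\{1,\dots,K\}^{\Z^n}$ be nonempty, closed and shift-invariant, and let $\cA_1,\dots,\cA_K$ be nonempty compact sets of modes. We write $\cH$ for the family of all $H$ such that $h(i)\in\cA_{\sigma(i)}$ for some $\sigma\in X$ and all $i$. A member is \emph{$\Gamma$-periodic} if it comes from a $\Gamma$-periodic pair $(\sigma,h)$. Two cases are of particular interest.
\begin{itemize}
\item If each $\cA_k=\{A_k\}$ is a single mode, we speak of the \emph{jump system} $(X,\A)$, where $\A=(A_1,\dots,A_K)$, and write $H_\sigma$ for its members.
\item If $K=1$, the modes are chosen freely in one set $\cA$, and we call $\cH$ \emph{unconstrained}.
\end{itemize}
A jump system over the full shift is also the unconstrained family with $\cA=\{A_1,\dots,A_K\}$.

Put
\[
\Sigma=\spec\bigoplus_{H\in\cH}H,\qquad
\Sigma_\per=\bigcup_{H\in\cH\text{ periodic}}\spec H,
\]
\[
\brho=\max_{z\in\Sigma}|z|=\lim_{t\to\infty}\sup_{H\in\cH}\|H^t\|^{1/t},\qquad
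\brho_\per=\sup_{z\in\Sigma_\per}|z|.
\]
Either system in \eqref{system} is \emph{uniformly exponentially stable} if its solutions satisfy $\|u_t\|\le Ce^{-ct}\|u_0\|$ with $C,c>0$ independent of $H\in\cH$. This means that $\Sigma$ lies in the open unit disc or the open left half-plane, respectively. A single operator is called \emph{stable} if its spectrum lies in that region.

For $n=1$ and $(H_\sigma u)(i)=M_{\sigma(i)}u(i-1)$, the number $\brho$ is the joint spectral radius of the matrices $M_k$ under the constraint $X$. In that case $\brho=\brho_\per$ is the theorem of Berger and Wang~\cite{BW} for the full shift, and of Dai~\cite{Dai} for Markov constraints; see also Kozyakin~\cite{Koz}. There are versions for H\"older cocycles~\cite{Kal}, cocycles with holonomies~\cite{BLR} and compact operators~\cite{Mor}, and there is a counterexample for continuous cocycles~\cite{Boc}. All these results concern ordered products along a one-dimensional index set.

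In the unconstrained case, $\Sigma$ is also the almost sure spectrum of the operator with independent identically distributed modes whose law has support $\cA$; cf.~Davies~\cite{Dav}. Indeed, every member of $\cH$ is then a $*$-strong limit of translates of the random operator. For self-adjoint random Schr\"odinger operators, the description of the spectrum by periodic potentials is classical~\cite{KM}. Without self-adjointness, local or periodic data are known to control pseudospectra and numerical ranges~\cite{CCL,Hag,HMT}, which are stable under small perturbations. The spectrum has no such stability. Chandler-Wilde and Davies~\cite{CD} asked whether $\Sigma_\per$ is dense in $\Sigma$ for a particular tridiagonal model.

\subsubsection{The closing property}

\begin{defn}\label{closing}
$X$ has the \emph{closing property} if there is an integer $\nu\ge1$ such that, for every $\theta>0$ and all sufficiently large $r$, the following holds. If $B$ is a closed ball of diameter $r$ and $\Gamma\subset\nu\Z^n$ is a period lattice with $s(\Gamma)\ge(1+\theta)r$, then every $\sigma\in X$ agrees on $B$ with a $\Gamma$-periodic point of $X$.
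\end{defn}

This is a condition of specification type. It holds for full shifts, and for shifts of finite type with a symbol that may replace any other. It also holds for one-dimensional Markov constraints in which every allowed transition lies on a cycle.

\subsubsection{Robust periodic stability}

\begin{defn}
The jump system $(X,\A)$ is \emph{robustly periodically stable} if there is $\varepsilon>0$ such that $H_\sigma+E$ is stable for every periodic $\sigma\in X$ and every periodic operator $E$ of range $R$ with real entries of modulus at most $\varepsilon$.
\end{defn}

\begin{theorem}\label{thm-robust}
The following statements hold for all $n$ and $d$, in discrete and in continuous time.
\begin{enumerate}
\item[(a)] If $X$ has the closing property, then $(X,\A)$ is uniformly exponentially stable if and only if it is robustly periodically stable.
\item[(b)] Let $X$ be the full shift and $K\ge K_0:=\binom{d|N|+d}{d}$. Then it is enough to perturb the $K$ modes themselves. That is, $(X,\A)$ is uniformly exponentially stable if and only if all periodic members of $(X,\B)$ are stable whenever $\B-\A$ is real and sufficiently small.
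\end{enumerate}
\end{theorem}

\subsection{The Gel'fand--Berger--Wang formula}

Call $\cH$ \emph{irreducible} if, for every $H\in\cH$, the directed graph on $V$ with an arrow $x\to y$ whenever $H(x,y)\ne0$ is strongly connected. This holds, for example, if the blocks $a_e$ with $|e|=1$ of all modes have no zero entry.

For a mode $a$, let $\mu(a)\in\C^{K_0}$ be the list of all its minors, including the empty minor $1$. For a diagonal $d\times d$ matrix $D$, let $a+D$ be the mode obtained by adding $D$ to the block $a_0$.

\begin{defn}
A set $\cA$ of modes is \emph{diagonally complete} if $\mu(a+D)$ lies in the linear span of $\mu(\cA)$ for all $a\in\cA$ and all diagonal $D$.
\end{defn}

This holds if $\mu(\cA)$ spans $\C^{K_0}$. It also holds for independent on-site disorder, that is, for
\begin{equation}\label{onsite}
\cA=\{a+\operatorname{diag}(\omega_1,\dots,\omega_d):a\in\cA',\ \omega_1,\dots,\omega_d\in S\},
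\end{equation}
where $\cA'$ is any set of modes and $S\subset\C$ has at least two points. The reason is that $\mu(a+D)$ is affine in each entry of $D$.

\begin{theorem}[Gel'fand--Berger--Wang formula on lattices]\label{thm-GBW}
Let $X$ have the closing property, let each $\cA_k$ be diagonally complete, and let $\cH$ be irreducible. Let $\Omega$ be the unbounded component of $\C\setminus\Sigma$. Then
\[
\partial\Omega\subset\overline{\Sigma_\per}.
\]
In particular, $\brho=\brho_\per$ and $\max\operatorname{Re}\Sigma=\sup\operatorname{Re}\Sigma_\per$. If, moreover, every $H\in\cH$ equals its transpose, then $\partial\Sigma\subset\overline{\Sigma_\per}$.
\end{theorem}

\begin{cor}\label{cor}
\begin{enumerate}
\item[(a)] Consider on $\ell^2(\Z^n)$ the Anderson model
\[
(Hu)(i)=\sum_{e\in N}t_eu(i+e)+\omega_iu(i),
\]
where the $\omega_i$ are bounded, independent and identically distributed complex random variables. Suppose that $\{e:t_e\ne0\}$ generates $\Z^n$ as a semigroup. Then the outer boundary of the almost sure spectrum lies in $\overline{\Sigma_\per}$. If $t_e=t_{-e}$ for all $e$, so does the whole boundary.
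\item[(b)] Let $X$ be the full shift and $K\ge K_0$. Then $\brho=\brho_\per$ on a nonempty Zariski open set $\mathcal U$ of lists $\A$. The function $\brho$ is continuous at every point of $\mathcal U$, and an algorithm computes it to any prescribed accuracy for rational $\A\in\mathcal U$.
\end{enumerate}
\end{cor}

Part (a) includes the Hatano--Nelson model~\cite{HN} in every dimension, even with a two-valued potential.

\subsection{The robust periodic spectrum}

If perturbations are allowed, we can say more about the spectrum, with no hypothesis of irreducibility or completeness. Let $\Sigma_\rob$ be the set of those $z$ such that, for every $\varepsilon>0$, we have $z\in\spec(H+E)$ for some periodic $H\in\cH$ and some periodic $E$ of range $R+1$ with complex entries of modulus at most $\varepsilon$.

\begin{theorem}\label{thm-spectrum}
If $X$ has the closing property, then $\partial\Sigma\subset\Sigma_\rob\subset\Sigma$. If $\cH$ is unconstrained and $\cA$ is connected, then $\Sigma=\Sigma_\rob$.
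\end{theorem}

Thus, for a connected set of freely chosen modes, a uniform exponential dichotomy exists exactly when $\Sigma_\rob$ misses the unit circle, or the imaginary axis in continuous time.

\subsection{Failure of the formula in dimension at least two}

\begin{theorem}\label{thm-counter}
Let $n\ge2$ and $R=1$, and consider unconstrained families.
\begin{enumerate}
\item[(a)] For some $d$ there is a finite set of modes with entries in $\{0,1\}$ for which every periodic operator is nilpotent, while $\brho=1$.
\item[(b)] No algorithm decides, given $d$ and a finite set of such modes with $\brho\in\{0,1\}$, which value $\brho$ takes.
\item[(c)] Neither irreducibility nor diagonal completeness can be removed from Theorem~\ref{thm-GBW}.
\end{enumerate}
\end{theorem}

After doubling the modes in (a), we get an exponentially unstable system whose periodic arrangements all reach zero in finite time. They stay nilpotent under every perturbation that preserves the zero entries. Hence Theorem~\ref{thm-robust} cannot be proved by rescaling the modes, as its counterpart in \cite{Dai} is.

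\subsection{Outline of the proofs}

Section~\ref{sec2} shows that a disc which is free of periodic spectrum, and whose centre lies outside $\Sigma$, misses $\Sigma$ altogether, provided that the Green functions on tori grow at most exponentially with the distance. The main step closes up a configuration with nearly the slowest decay. Theorem~\ref{thm-spectrum} follows quickly.

Section~\ref{sec3} proves the exponential bound without using any perturbation. Absence of zeros bounds the principal minors of the Green function. The minors control products along closed walks, and irreducibility lets us divide out a return path. Section~\ref{sec4} deduces Theorem~\ref{thm-robust}, and Section~\ref{sec5} constructs the counterexamples.

The principle that absence of zeros propagates exponential decay comes from statistical mechanics~\cite{PL,DS,Reg}. Lemma~\ref{cycle} is a version of a theorem of Rump~\cite{Rump}. The counterexamples use Kari's plane-filling tiles~\cite{Kari}; operators that simulate automata also appear in Grabowski's work~\cite{Gra}.

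\subsection{Two open questions}

Does Theorem~\ref{thm-robust}(b) hold for every $K\ge2$? Does $\Sigma=\Sigma_\rob$ hold for every finite set of freely chosen modes? Our arguments settle neither question.

\section{Continuation of Green functions}\label{sec2}

In Sections~\ref{sec2} and~\ref{sec3}, $X$ has the closing property. The letters $C,c$ denote positive constants that may change from line to line, and $D_\tau=\{|z|\le\tau\}$.

\subsection{Preliminaries}

Fix a compact set $\cW$ of modes. A \emph{pencil} is a function $F(z)=H-zW$, where $H\in\cH$ and all modes of $W$ lie in $\cW$. It is $\Gamma$-periodic if $H$ and $W$ are. Taking for $\cW$ the identity mode alone gives $F(z)=H-z$. Pencils inherit the closing property: close up $\sigma$, keep the modes on $B$, and choose the other modes periodically.

Call $z$ \emph{regular} if all the $F(z)$ are invertible, with uniformly bounded inverses. The regular points form an open set. Write $G_F(x,y)=G_F(x,y;z)$ for the entries of $F(z)^{-1}$. On a compact set of regular points we have the Combes--Thomas estimate~\cite{CT}
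\begin{equation}\label{CT}
|G_F(x,y)|\le Ce^{-c|x-y|}.
\end{equation}
It holds because conjugation by $e^{c\varphi}$, with $\varphi$ bounded and $1$-Lipschitz, changes $F(z)$ by $O(c)$ in norm. The constants depend only on $n,d,R$ and on bounds for $F(z)$ and its inverse.

By \eqref{CT} and the resolvent identity, $G_F(x,y)$ depends continuously on $F$ for entrywise convergence, uniformly on compact sets of regular points. If $F$ and $F'$ have the same modes on a ball $B$, the resolvent identity gives
\begin{equation}\label{resolvent}
|G_F(x,y)-G_{F'}(x,y)|\le C\sum_{v\notin B}\ \sum_{|w-v|\le R}|G_{F'}(x,v)|\,|G_F(w,y)|.
\end{equation}

Let $F$ be $\Gamma$-periodic and let $\chi$ be a unitary character of $\Gamma$. Let $F^\chi$ be the restriction of $F$ to the finite-dimensional space of functions with $u(x+\gamma)=\chi(\gamma)u(x)$. By Floquet theory, $F(z)$ is invertible if and only if all the $F^\chi(z)$ are. In that case put
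\begin{equation}\label{Floquet}
G_F^\chi(x,y)=\sum_{\gamma\in\Gamma}G_F(x,y+\gamma)\chi(\gamma)\qquad(x,y\in V).
\end{equation}
On any set of representatives of $V/\Gamma$, this is the inverse matrix of $F^\chi(z)$. On a compact set of regular points, \eqref{CT} yields
\begin{equation}\label{torus}
|G_F^\chi(x,y)-G_F(x,y)|\le Ce^{-cs(\Gamma)},\qquad |G_F^\chi(x,y)|\le Ce^{-c|x-y|}
\end{equation}
whenever $|x-y|\le s(\Gamma)/2$.

We use Hadamard's three circles theorem in the following form. Let $\tau_0<\tau<\tau_1$, and let $f$ be holomorphic near $D_{\tau_1}$, with $|f|\le a$ on $D_{\tau_0}$ and $|f|\le b$ on $D_{\tau_1}$. Then
\begin{equation}\label{three}
|f|\le a^\kappa b^{1-\kappa}\quad\text{on }D_\tau,\qquad
\kappa=\frac{\log(\tau_1/\tau)}{\log(\tau_1/\tau_0)}.
\end{equation}

\subsection{The continuation principle}

Call $\Gamma$ \emph{balanced} if $\Gamma\subset\nu\Z^n$ and $[\Z^n:\Gamma]\le s(\Gamma)^{n+1}$.

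\begin{prop}\label{continuation}
Suppose that $0$ is regular and that every periodic pencil is invertible for $|z|<1$. Suppose also that for each $\tau<1$ there are $C_1,s_0$ such that
\begin{equation}\label{E}
|G_F^\chi(x,y;z)|\le e^{C_1(|x-y|+1)}\qquad\bigl(z\in D_\tau,\ |x-y|\le s(\Gamma)/4\bigr)
\end{equation}
for every balanced $\Gamma$ with $s(\Gamma)\ge s_0$, every $\Gamma$-periodic $F$ and every $\chi$. Then every $z$ with $|z|<1$ is regular.
\end{prop}

\begin{proof}
Otherwise, let $\tau_*<1$ be the least modulus of a point that is not regular. Fix $0<\tau_0<\tau_*<\tau_1<1$, and let $C_1$ correspond to $\tau_1$.

\emph{Step 1: two consequences of \eqref{E}.}
Let $F$ and $\Gamma$ be as in \eqref{E}, and let $\gamma\in\Gamma$ satisfy $|y-x-\gamma|\le s(\Gamma)/4$. By \eqref{Floquet}, $G_F(x,y)$ is a Fourier coefficient of $\chi\mapsto G_F^\chi(x,y-\gamma)$. Hence $|G_F(x,y)|\le e^{C_1(|y-x-\gamma|+1)}$ on $D_{\tau_1}$. Combining this with \eqref{CT} on $D_{\tau_0}$ by means of \eqref{three}, we find $c_1>0$ such that
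\begin{equation}\label{winding}
|G_F(x,y)|\le C\exp\bigl(C_1|y-x-\gamma|-c_1|x-y|\bigr)\quad\text{on }D_{\tau_*}.
\end{equation}

Now let $F$ be any pencil. For large multiples $L$ of $\nu$, choose an $L\Z^n$-periodic pencil $F_L$ that agrees with $F$ on the ball of diameter $L/2$ about the origin. The functions $G_{F_L}(x,y)$ are locally uniformly bounded on the unit disc, and they converge to $G_F(x,y)$ on $D_{\tau_0}$. By Vitali's theorem, $G_F(x,y)$ extends holomorphically to the unit disc, with
\begin{equation}\label{growth}
|G_F(x,y)|\le e^{C_1(|x-y|+1)}\quad\text{on }D_{\tau_1}.
\end{equation}
The identities $FG_F=G_FF=I$ persist entrywise, since each entry is a finite sum.

\emph{Step 2: the decay rate stays away from zero.}
Fix $\tau<\tau_*$ and put
\[
m=\liminf_{|x-y|\to\infty}\frac{-1}{|x-y|}\log\sup_{F,\ z\in D_\tau}|G_F(x,y;z)|.
\]
Then $m>0$ by \eqref{CT}. We claim that $m\ge c_1$, and may assume $m<\infty$. Fix $0<\theta<1/20$ and $\varepsilon>0$ with $(m-\varepsilon)(1+\theta)>m+\varepsilon$. On $D_\tau$, all pencils satisfy
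\begin{equation}\label{upper}
|G_F(v,w)|\le Ce^{-(m-\varepsilon)|v-w|}.
\end{equation}
There are also $F$, $z\in D_\tau$ and $x,y$, with $r=|x-y|$ arbitrarily large, such that $|G_F(x,y;z)|\ge e^{-(m+\varepsilon)r}$.

Let $B$ be the ball of diameter $(1+\theta)r$ about the midpoint $o$ of $x$ and $y$. Complete $(1+3\theta)(y-x)$ to an orthogonal basis of vectors of equal length, and move each vector to a nearest point of $\nu\Z^n$. The resulting vectors generate a period lattice $\Gamma$ with
\[
s(\Gamma)=(1+3\theta)r+O(1),\qquad[\Z^n:\Gamma]=O(r^n).
\]
It contains a vector $\gamma$ with $|y-x-\gamma|=3\theta r+O(1)$. For large $r$, $\Gamma$ is balanced and $s(\Gamma)\ge(1+\theta)^2r$. So some $\Gamma$-periodic pencil $F'$ agrees with $F$ on $B$.

Since $|x-v|+|v-y|\ge2|v-o|$, the estimates \eqref{resolvent} and \eqref{upper} give
\[
|G_F(x,y)-G_{F'}(x,y)|\le C\sum_{v\notin B}e^{-2(m-\varepsilon)|v-o|}\le Cr^ne^{-(m-\varepsilon)(1+\theta)r}.
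\]
Thus $|G_{F'}(x,y;z)|\ge\frac12e^{-(m+\varepsilon)r}$ for large $r$. Comparison with \eqref{winding} for $F'$ gives $m+\varepsilon\ge c_1-3C_1\theta$. Letting $\varepsilon$ and then $\theta$ tend to zero proves the claim.

\emph{Step 3: conclusion.}
For every $\tau<\tau_*$ we now have $|G_F(x,y)|\le C_\tau e^{-c_1|x-y|/2}$ on $D_\tau$. Apply \eqref{three} with the radii $\tau<\tau_*<\tau_1$, using \eqref{growth}. The exponent $\kappa$ tends to $1$ as $\tau\uparrow\tau_*$, so we may fix $\tau$ with $\kappa c_1/2>(1-\kappa)C_1$. Then $G_F(x,y)$ decays exponentially in $|x-y|$, uniformly in $F$ and $z\in D_{\tau_*}$. These kernels therefore define uniformly bounded inverses of the $F(z)$. So all of $D_{\tau_*}$ is regular, a contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{thm-spectrum}}

Say that $\zeta$ has \emph{margin $\varepsilon$} if $\zeta\notin\spec(H+E)$ for all periodic $H\in\cH$ and all periodic $E$ of range $R+1$ with entries of modulus at most $\varepsilon$.

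\begin{lemma}\label{inflate}
Let $\zeta\notin\Sigma$ have margin $\varepsilon$. Then the operators $H+W-\zeta$ have uniformly bounded inverses, where $H\in\cH$ and $W$ is any operator of range $R$ with entries of modulus at most $\varepsilon/4$.
\end{lemma}

\begin{proof}
We may take $\zeta=0$. Let $\cW$ consist of the modes with entries of modulus at most $\varepsilon/2$. We need $z=-1/2$ to be regular, so by Proposition~\ref{continuation} it suffices to check \eqref{E}.

Fix $|z|<1$ and a $\Gamma$-periodic $F=F(z)$, and let $|x-y|\le s(\Gamma)/4$. Choose vertices $y=x_0,\dots,x_k=x$, distinct modulo $\Gamma$, with $|x_j-x_{j+1}|\le1$ and $k\le\sqrt n\,|x-y|+1$. Define a $\Gamma$-periodic operator $F'$ by
\[
(F'u)(x_j)=(Fu)(x_{j+1})\quad(j<k),\qquad(F'u)(x_k)=u(x),
\]
leaving the rows of all other classes unchanged. Up to a permutation of rows, $F'^\chi$ is $F^\chi$ with row $y$ replaced by the unit row at $x$. By Cramer's rule, the polynomial
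\[
p(\lambda)=\det\bigl(F^\chi+\lambda(F'^\chi-F^\chi)\bigr)/\det F^\chi
\]
satisfies $p(1)=\pm G_F^\chi(x,y)$. Its degree is at most $k+1$, and $p(0)=1$. The operator $F'-F$ has range $R+1$ and uniformly bounded entries. By the margin assumption, $p$ has no zero in a disc $|\lambda|\le\lambda_0$ of fixed radius. Factoring $p$ gives $|p(1)|\le(1+1/\lambda_0)^{k+1}$, which implies \eqref{E}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-spectrum}]
A Neumann series gives $\Sigma_\rob\subset\Sigma$. Let $z\notin\Sigma_\rob$, so that $z$ has some margin $2\varepsilon$. If $z\in\partial\Sigma$, choose $\zeta\notin\Sigma$ with $|\zeta-z|\le\varepsilon/4$. Then $\zeta$ has margin $\varepsilon$, and Lemma~\ref{inflate} with $W=(\zeta-z)I$ gives $z\notin\Sigma$. This is impossible, since $\Sigma$ is closed.

Now let $\cH$ be unconstrained and $\cA$ connected. Let $\cA^{(0)}$ consist of one mode of $\cA$, and let $\cA^{(j+1)}$ consist of the modes of $\cA$ within entrywise distance $\varepsilon/4$ of $\cA^{(j)}$. By connectedness and compactness, $\cA^{(j)}=\cA$ for some $j$. The point $z$ has margin $\varepsilon$ for each of the corresponding families. The first family is a single periodic operator, so $z$ is outside its spectrum. Lemma~\ref{inflate} carries this from each family to the next. Hence $z\notin\Sigma$.
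\end{proof}

\section{The Gel'fand--Berger--Wang formula on lattices}\label{sec3}

From now on $F(z)=H-z$, and we write $G_H$ for $G_F$. The regular points are those outside $\Sigma$. The \emph{Green graph} of $H$ at $z_0\notin\Sigma$ has vertex set $V$, and has an arrow $x\to y$ whenever $G_H(x,y;\cdot)$ is not identically zero near $z_0$.

\begin{prop}\label{bound}
Let each $\cA_k$ be diagonally complete. Suppose that $0\notin\Sigma$, that $\Sigma_\per$ misses the open unit disc, and that the Green graph at $0$ of every $H\in\cH$ is strongly connected. Then \eqref{E} holds.
\end{prop}

We assume these hypotheses until the proposition is proved. Fix $0<\tau_0<1/2$ with $D_{2\tau_0}\cap\Sigma=\varnothing$. All radii $\tau$ below lie in $(2\tau_0,1)$, and $\tau'=(1+\tau)/2$. We write $g=G_H^\chi$, where $\Gamma$ is balanced and $H\in\cH$ is $\Gamma$-periodic, and $g_S$ for the restriction of $g$ to $S\times S$. The estimates on $g$ are asserted for sufficiently large $s(\Gamma)$. Their constants, and the threshold for $s(\Gamma)$, do not depend on $\Gamma$, $H$ or $\chi$.

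\subsection{Principal minors}

\begin{lemma}\label{minors}
For every $\tau$ there is $M\ge1$ such that $|\det g_S|\le M^{|S|}$ on $D_\tau$, for every set $S$ of vertices that are distinct modulo $\Gamma$.
\end{lemma}

\begin{proof}
Let $\widetilde H$ be obtained from $H$ by replacing the mode $a$ on one class $i+\Gamma$ with another mode $\tilde a\in\cA_{\sigma(i)}$. We first show that
\begin{equation}\label{ratio}
q(z):=\frac{\det(\widetilde H^\chi-z)}{\det(H^\chi-z)}
=\det\Bigl(I_d+\sum_{e\in N}(\tilde a_e-a_e)\,g(i+e,i)\Bigr)
\end{equation}
is uniformly bounded on $D_\tau$. Here $g(j,i)$ is a $d\times d$ block.

On $D_{2\tau_0}$, the function $q$ is bounded by \eqref{torus}, and so is $1/q$, by symmetry. The eigenvalues of $H^\chi$ and $\widetilde H^\chi$ have modulus at least one. Hence the logarithmic derivative $f=q'/q$ satisfies
\begin{equation}\label{volume}
|f(z)|=\bigl|\tr(H^\chi-z)^{-1}-\tr(\widetilde H^\chi-z)^{-1}\bigr|\le\frac{2d\,[\Z^n:\Gamma]}{1-|z|}.
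\end{equation}

For multiples $L\ge L_0$ of $\nu$, choose an $L\Z^n$-periodic member of $\cH$ whose symbols and modes agree with those of $H$ on the ball of diameter $L/2$ about $i$. Let $f_L$ be the corresponding function, for the same replacement at $i$ and the trivial character. By \eqref{CT}, \eqref{resolvent}, \eqref{torus}, \eqref{ratio} and Cauchy's estimate,
\[
|f_{L+\nu}-f_L|\le Ce^{-cL},\qquad|f-f_L|\le Ce^{-c\min\{L,s(\Gamma)\}}\qquad\text{on }D_{\tau_0}.
\]
On $D_{\tau'}$, \eqref{volume} bounds the first difference by $CL^n$. By \eqref{three}, these differences are summable on $D_\tau$, so the $f_L$ are uniformly bounded there. Now take $L$ within $\nu$ of $s(\Gamma)$. Since $\Gamma$ is balanced, $|f-f_L|\le Cs(\Gamma)^{n+1}$ on $D_{\tau'}$. Thus \eqref{three} bounds $f$ on $D_\tau$, and integration from $0$ bounds $q$.

It follows that changing the modes on $k$ classes of sites, within their sets $\cA_{\sigma(i)}$, multiplies the determinant by a factor of modulus at most $C^k$.

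By the Laplace expansion, $\det(H^\chi-z)$ is linear in the vector $\mu(h(i))$ of each class of sites, when the other modes are fixed. Choose finitely many $b\in\cA_{\sigma(i)}$ whose vectors $\mu(b)$ form a basis of the span of $\mu(\cA_{\sigma(i)})$. By diagonal completeness and compactness,
\[
\mu(a+D)=\sum_bc_b\,\mu(b),\qquad\sum_b|c_b|\le C,
\]
for every $a\in\cA_{\sigma(i)}$ and every diagonal $D$ with entries in $\{0,1\}$. Apply this at each site that meets $S$. With $1_S$ the indicator of $S+\Gamma$, we get
\[
|\det(I+g_S)|=\left|\frac{\det((H+1_S)^\chi-z)}{\det(H^\chi-z)}\right|\le C^{|S|}.
\]
The lemma follows from $\det g_S=\sum_{S'\subset S}(-1)^{|S\setminus S'|}\det(I+g_{S'})$.
\end{proof}

\subsection{Products along closed walks}

We give a short proof of the form of Rump's inequality~\cite{Rump} that we need.

\begin{lemma}\label{cycle}
Let $Q$ be a finite square matrix such that $I+tQ$ is invertible for all complex diagonal matrices $t$ with $\|t\|\le\varepsilon$. Then, for all indices $x_1,\dots,x_k$, not necessarily distinct,
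\[
|Q_{x_1x_2}Q_{x_2x_3}\cdots Q_{x_kx_1}|\le(2/\varepsilon)^k.
\]
\end{lemma}

\begin{proof}
By scaling, take $\varepsilon=1$. Put $Q(t)=Q(I+tQ)^{-1}$, and let $\psi(x,y)\in[-\infty,\infty)$ be the mean of $\log|Q(t)_{xy}|$ over the torus where all $|t_v|=1$. Subharmonicity in each variable gives $\log|Q_{xy}|\le\psi(x,y)$.

Fix all the variables except $t_v$. By the formula for a rank-one perturbation,
\[
Q(t)_{xy}=\frac{\alpha+\beta t_v}{1+\delta t_v},\qquad Q(t)_{vv}=\frac{\delta}{1+\delta t_v},\qquad|\delta|<1.
\]
Differentiation gives
\[
-Q(t)_{xv}Q(t)_{vy}=\frac{\partial Q(t)_{xy}}{\partial t_v}=\frac{\beta-\alpha\delta}{(1+\delta t_v)^2}.
\]
By Jensen's formula, the means over $|t_v|=1$ of the logarithms of the moduli of these three functions are $\log\max(|\alpha|,|\beta|)$, $\log|\delta|$ and $\log|\beta-\alpha\delta|$. Integrating in the other variables, we obtain
\[
\psi(x,v)+\psi(v,y)\le\psi(x,y)+\log2,\qquad\psi(v,v)\le0.
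\]
Apply the first inequality repeatedly along the walk, and then the second.
\end{proof}

\subsection{Entries near the diagonal}

\begin{lemma}\label{local}
For every $\tau$ and $r$ there is $C$ such that $|g(x,y)|\le C$ on $D_\tau$ whenever $|x-y|\le r$.
\end{lemma}

\begin{proof}
Consider triples $(\Gamma_l,H_l,\chi_l)$ with $s(\Gamma_l)\to\infty$ and $H_l\to H\in\cH$ entrywise, and let $g_l$ be their Green functions. By translation invariance and compactness of $\cH$, it suffices to prove that $g_l(x,y)$ converges locally uniformly on the unit disc for each fixed pair $x,y$. We know that it converges to $G_H(x,y)$ on $D_{\tau_0}$.

Call a sequence of meromorphic functions on the unit disc \emph{tame} if, outside a closed discrete set, it converges locally uniformly to a function meromorphic on the disc. Sums and products of tame sequences are tame. So are quotients, if the limit of the denominator is not identically zero; this can be checked on $D_{\tau_0}$. By the maximum principle, a tame sequence of holomorphic functions converges locally uniformly on the whole disc.

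For a fixed finite set $S$ and large $l$, Lemma~\ref{minors} gives
\[
|\det(I+t(g_l)_S)-1|\le(1+M\|t\|)^{|S|}-1<1\quad\text{on }D_\tau
\]
when $\|t\|\le1/(2M|S|)$. By Lemma~\ref{cycle} and Vitali's theorem, the product of $g_l$ along any fixed closed walk is tame.

Fix a vertex $o$. For each $x$, choose walks from $o$ to $x$ and from $x$ to $o$ in the Green graph of $H$. Let $P_l(x)$ and $Q_l(x)$ be the products of $g_l$ along them. Their limits on $D_{\tau_0}$ are not identically zero. Therefore
\[
\tilde g_l(x,y):=\frac{P_l(x)g_l(x,y)}{P_l(y)}=\frac{P_l(x)g_l(x,y)Q_l(y)}{P_l(y)Q_l(y)}
\]
is tame. Put $\widetilde F_l(x,y)=P_l(x)(H_l-z)(x,y)/P_l(y)$. For fixed $x,w$ and large $l$,
\begin{equation}\label{linear}
\sum_{|y-x|\le R}\widetilde F_l(x,y)\,\tilde g_l(y,w)=\delta_{xw}.
\end{equation}

The finitely many rows $G_H(y,\cdot\,;0)$ with $|y-x|\le R$ are linearly independent. So we can select equally many vertices $w$ for which the determinant of $(\tilde g_l(y,w))_{y,w}$ has a limit that is not identically zero. Cramer's rule, applied to \eqref{linear}, shows that $\widetilde F_l(x,y)$ is tame.

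Hence $P_l(x)/P_l(y)$ and its reciprocal are tame whenever $x\ne y$ and $H(x,y)\ne0$. These pairs, viewed as undirected edges, connect $V$; otherwise $G_H$ would be block diagonal. So $P_l(y)/P_l(x)$ is tame for all $x,y$. Thus $g_l(x,y)=\tilde g_l(x,y)P_l(y)/P_l(x)$ is tame, and it is holomorphic.
\end{proof}

\subsection{Perturbations supported in a tube}

Lemma~\ref{minors} alone gives a zero-free polydisc of radius about $1/|S|$. For sets along a segment, we need a radius independent of the length.

\begin{lemma}\label{tube}
For every $\tau$ and $r_1$ there is $\varepsilon>0$ with the following property. Let $|x-y|\le s(\Gamma)/4$, and let $P$ be the set of vertices within distance $r_1$ of the segment $[x,y]$. Then $I+tg_P$ is invertible for all $z\in D_\tau$ and all diagonal $t$ with $\|t\|\le\varepsilon$.
\end{lemma}

\begin{proof}
For large $s(\Gamma)$, the diameter of $P$ is at most $s(\Gamma)/2$. List $P$ as $v_1,v_2,\dots$, in the order of the projections on a line containing the segment. Then
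\begin{equation}\label{order}
b-a\le C(|v_a-v_b|+1)\qquad(a<b).
\end{equation}
For an interval $J$ of indices, let $f_J=\det(I+t_Jg_J)$, with $f_\varnothing=1$. By Lemma~\ref{minors} for $\tau'$, we have $|f_J|\le e^{M\varepsilon|J|}$ on $D_{\tau'}$. For $a<b$ put
\[
Y_{ab}=f_{[a,b]}f_{(a,b)}-f_{[a,b)}f_{(a,b]}.
\]
Then $|Y_{ab}|\le2e^{2M\varepsilon(b-a)}$ on $D_{\tau'}$.

Add to $H$ the $\Gamma$-periodic extension of $t_{(a,b)}$, and let $\hat g$ be the resulting Green function for the character $\chi$. For small $\varepsilon$, a Neumann series shows that $\hat g$ exists on $D_{\tau_0}$ and satisfies \eqref{torus}, with constants independent of $\varepsilon$. Adding $t_a$, $t_b$ or both multiplies $f_{(a,b)}$ by the corresponding principal minor of $I+t\hat g$. Therefore
\[
Y_{ab}=-t_at_b\,f_{(a,b)}^2\,\hat g(v_a,v_b)\,\hat g(v_b,v_a).
\]
By \eqref{order}, $|Y_{ab}|\le C\varepsilon^2e^{(2M\varepsilon-c)(b-a)}$ on $D_{\tau_0}$. Let $\kappa$ be the exponent in \eqref{three} for $\tau_0<\tau<\tau'$, and put $\beta=\kappa c/4$. If $2M\varepsilon\le\beta$, then
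\begin{equation}\label{Y}
|Y_{ab}|\le C\varepsilon^{2\kappa}e^{-3\beta(b-a)}\quad\text{on }D_\tau.
\end{equation}

Fix $z\in D_\tau$ and put $\eta=1-e^{-\beta}$. We show by induction on $b-a\ge0$ that $q_{ab}=f_{[a,b]}/f_{[a,b)}$ is defined and satisfies $|q_{ab}-1|\le\eta$. For $a=b$ we have $|q_{bb}-1|\le M\varepsilon$. For $a<b$, the induction hypothesis gives $|f_J|\ge e^{-\beta|J|}$ for all intervals with $|J|\le b-a$. Since
\[
q_{jb}-q_{j+1,b}=\frac{Y_{jb}}{f_{[j,b)}f_{(j,b)}}\qquad(a\le j<b),
\]
summing and using \eqref{Y} gives
\[
|q_{ab}-1|\le M\varepsilon+C\varepsilon^{2\kappa}\sum_{k\ge1}e^{-\beta k}.
\]
This is at most $\eta$ for a choice of $\varepsilon$ independent of $a$, $b$ and $P$. The induction is complete, and in particular no $f_J$ vanishes.
\end{proof}

\subsection{Proof of Theorem~\ref{thm-GBW}}

\begin{proof}[Proof of Proposition~\ref{bound}]
There are $r_0,c_0>0$ with the following property. For every $H\in\cH$, any vertex can be joined to any vertex at distance at most one by a walk of at most $r_0$ steps that stays within distance $r_0$ of its start, and each step $v\to w$ satisfies
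\[
\max_{D_{\tau_0}}|G_H(v,w)|\ge2c_0.
\]
Indeed, there are finitely many such pairs up to translation. For each $H$ the Green graph supplies walks, which work for nearby operators too, and $\cH$ is compact.

For such a step and large $s(\Gamma)$, \eqref{torus} gives $\max_{D_{\tau_0}}|g(v,w)|\ge c_0$. Lemma~\ref{local} bounds $g(v,w)$ on $D_{\tau'}$. The Poisson kernel of $D_{\tau'}$ at points of $D_{\tau_0}$ is bounded above and below, so the Poisson--Jensen inequality yields
\begin{equation}\label{Jensen}
\int_{|z|=\tau'}\log^-|g(v,w;z)|\,|dz|\le C.
\end{equation}

Let $r=|x-y|\le s(\Gamma)/4$. Join $y$ to $x$ by $O(r+1)$ steps of length at most one, staying within distance $\sqrt n$ of the segment. Replace each step by a walk as above. This gives a walk $y=w_0,\dots,w_k=x$ with $k\le C(r+1)$, inside the tube of radius $r_1=r_0+\sqrt n$. Close it by the step $x\to y$. Lemmas~\ref{tube} and~\ref{cycle} give
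\[
|g(x,y)|\prod_{j<k}|g(w_j,w_{j+1})|\le(2/\varepsilon)^{k+1}\quad\text{on }D_{\tau'}.
\]
By \eqref{Jensen}, the integral of $\log^+|g(x,y)|$ over $|z|=\tau'$ is at most $C(r+1)$. Since $g(x,y)$ is holomorphic, $\log|g(x,y)|\le C(r+1)$ on $D_\tau$. This is \eqref{E}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-GBW}]
Let $z_0\notin\Sigma$ be a point at which all Green graphs are strongly connected. Replace each $H$ by $(H-z_0)/\dist(z_0,\Sigma_\per)$. This acts on the vectors $\mu(a)$ by an invertible linear map, so it preserves diagonal completeness. Propositions~\ref{bound} and~\ref{continuation} now give
\begin{equation}\label{dist}
\dist(z_0,\Sigma)=\dist(z_0,\Sigma_\per).
\end{equation}

For large $z$,
\[
G_H(x,y;z)=-\delta_{xy}z^{-1}-H(x,y)z^{-2}+O(z^{-3}).
\]
So at every $z_0\in\Omega$, the Green graph contains the graph of $H$, and \eqref{dist} holds. Letting $z_0$ tend to a point of $\partial\Omega$ proves $\partial\Omega\subset\overline{\Sigma_\per}$. The points of $\Sigma$ of largest modulus, and those of largest real part, belong to $\partial\Omega$.

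If $H$ equals its transpose, its Green graph at any $z_0\notin\Sigma$ is undirected. Were it disconnected, $G_H$ and hence $H$ would be block diagonal, contrary to irreducibility. So in this case \eqref{dist} holds on all of $\C\setminus\Sigma$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Part (a) is trivial for a constant potential. Otherwise the set of modes has the form \eqref{onsite}, and the semigroup hypothesis is irreducibility.

For (b), let $\mathcal U$ consist of the lists such that the $\mu(A_k)$ span $\C^{K_0}$ and the blocks $(A_k)_e$ with $|e|=1$ have no zero entry. The minors are linearly independent polynomials, so this Zariski open set is nonempty for $K\ge K_0$. Theorem~\ref{thm-GBW} applies on $\mathcal U$. Continuity follows because $\brho$ is upper semicontinuous, $\brho_\per$ is lower semicontinuous, and $\brho_\per\le\brho$ everywhere.

The spectral radii of the matrices $H_\sigma^\chi$, with $\sigma$ periodic and $\chi$ of finite order, are computable and have supremum $\brho_\per$. For upper bounds, let $\|\cdot\|_\infty$ be the supremum of the absolute row sums. The numbers $\max_\sigma\|H_\sigma^t\|_\infty^{1/t}$ are computable from finitely many patterns. Their infimum is $\brho$, because on operators of range $Rt$ the two norms differ by a factor $O(t^n)$. Enumerate both kinds of bounds until they are close enough.
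\end{proof}

\section{From robust periodic stability to uniform stability}\label{sec4}

We use two classical facts; see \cite[Sections 3.8 and 6.4]{Ran}. By Vesentini's theorem, the logarithm of the spectral radius of a holomorphic operator-valued function is subharmonic. Also, a segment is not thin at its endpoint, so
\begin{equation}\label{thin}
\varphi(0)=\limsup_{\lambda\downarrow0}\varphi(\lambda)
\end{equation}
for every function $\varphi$ that is subharmonic near $0$.

\begin{proof}[Proof of Theorem~\ref{thm-robust}]
Uniform stability means that $\|H_\sigma^T\|\le1/2$, respectively $\|e^{TH_\sigma}\|\le1/2$, for some $T$ and all $\sigma$. Under perturbations that are small in norm, these norms stay below $3/4$. This proves both ``only if'' statements.

For the converses, we begin with discrete time.

(a) Fix a small $\eta>0$, and let $J$ be the mode with all entries equal to one. For $\lambda\in\C$, put
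\[
\cA_k^\lambda=\{(1+\eta)A_k+\lambda J+\lambda D: D\text{ diagonal with entries in }\{0,1\}\}.
\]
Index the members of the corresponding family by $X\times\{0,1\}^V$. Their direct sum $\mathbf H_\lambda$ is then an affine function of $\lambda$. Let $\varphi(\lambda)$ be the logarithm of its spectral radius.

For all small $\lambda>0$, the family is irreducible, and each $\cA_k^\lambda$ has the form \eqref{onsite}. If $\eta$ is small enough, its periodic members are stable by hypothesis. Theorem~\ref{thm-GBW} gives $\varphi(\lambda)\le0$. By \eqref{thin}, $\varphi(0)\le0$; that is, $(1+\eta)\brho\le1$.

(b) The set $\mathcal U$ contains a list $(1+\eta)\A+\B$ with $\B$ real, since real lists are Zariski dense. It then contains $(1+\eta)\A+\lambda\B$ for all but finitely many $\lambda$. Repeat the argument with these lists, using Corollary~\ref{cor}(b).

In both cases the perturbations just used are real when $\A$ is real. For complex $\A$, the dilation by $1+\eta$ is not a real perturbation, and we argue as follows. Apply the preceding argument with $\eta=0$ to $\A+\B$, for every small real list $\B$. This gives $\log\brho\le0$ on a neighbourhood of $\A$ in the real affine space through $\A$. We must exclude $\brho(\A)=1$.

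Suppose that $\brho(\A)=1$. Write $\A=\B_1+\mathrm i\B_2$ with real lists $\B_1,\B_2$, and put
\[
\Phi(w)=\log\brho(\A+w_1\B_1+w_2\B_2)\qquad(w\in\C^2).
\]
This function is plurisubharmonic, $\Phi(0)=0$, and $\Phi\le0$ at small real $w$. Homogeneity gives
\[
\Phi(w)=\log|1+w_1|+\psi(\zeta(w)),\qquad
\zeta(w)=\frac{\mathrm i+w_2}{1+w_1},\quad\psi(\zeta)=\log\brho(\B_1+\zeta\B_2).
\]
The small real $w$ are mapped by $\zeta$ onto a neighbourhood of $\mathrm i$, and for them $\operatorname{Im}\zeta=1/(1+w_1)$. Hence $\psi(\zeta)\le\log\operatorname{Im}\zeta$ near $\mathrm i$, with equality at $\mathrm i$. The function $\log\operatorname{Im}\zeta$ is strictly superharmonic, so this contradicts the submean inequality for $\psi$. Thus $\brho(\A)<1$.

In continuous time, replace $(1+\eta)A_k$ by $A_k+\eta I_d$, which is always a real perturbation. Let $\varphi(\lambda)$ be the logarithm of the spectral radius of $e^{\mathbf H_\lambda}$, which equals $\max\operatorname{Re}\spec\mathbf H_\lambda$. The arguments for (a) and (b) give $\max\operatorname{Re}\Sigma\le-\eta$.
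\end{proof}

\section{An unstable system with nilpotent periodic arrangements}\label{sec5}

We use two results on tilings. Berger~\cite{Ber} proved that it is undecidable whether a finite set of Wang tiles tiles the plane, and that some sets tile the plane but admit no periodic tiling. The second result is the following.

\begin{theorem}[Kari~\cite{Kari}]\label{Kari}
There are a finite set $T$ of tiles, a unit vector $e(k)\in\Z^2$ for each $k\in T$, and a rule that declares a configuration $\sigma\in T^{\Z^2}$ valid or invalid at a site according to the tiles in a fixed finite neighbourhood, such that:
\begin{enumerate}
\item[(i)] some configuration is valid at every site;
\item[(ii)] if a configuration $\sigma$ is valid at every site of an infinite path $i_{j+1}=i_j+e(\sigma(i_j))$, then this path covers arbitrarily large squares.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm-counter}]
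Given a set $T'$ of Wang tiles, use the alphabet $T\times T'$. Call a configuration valid at a site if both layers are valid there. If $n>2$, everything below takes place in the planes parallel to the first two axes.

Consider a finite automaton that walks on a configuration without changing it. It works in rounds of fixed length. In each round it tours the neighbourhood of its site by unit steps, records the letters, and returns. It halts if the configuration is invalid at that site. Otherwise it clears its record and moves in the direction given by the $T$-tile.

Let $d$ be the number of its states. For each letter $k$, define a mode $A_k$ as follows. Set $(A_k)_e(\alpha,\beta)=1$ if the automaton, in state $\alpha$ and reading $k$, moves by $e$ and enters state $\beta$. Set all other entries to zero. Then $H_\sigma^t(x,y)$ is one if the automaton goes from the vertex $x$ to the vertex $y$ in $t$ steps, and zero otherwise. In particular, $\|H_\sigma^t\|=O(t^n)$ and $\brho\le1$.

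The automaton may start with a false record, but this affects only its first round. So, by Theorem~\ref{Kari}(ii), an infinite run forces the $T'$-layer to be valid on arbitrarily large squares. We draw three conclusions.
\begin{itemize}
\item If $T'$ tiles the plane, some configuration is valid everywhere. It carries an infinite run, and $\brho=1$.
\item If $T'$ has no periodic tiling, no periodic $\sigma$ carries an infinite run. There are finitely many starting vertices modulo the period lattice, so $H_\sigma$ is nilpotent.
\item If $T'$ does not tile the plane, it does not tile all large squares, and every run halts. By compactness the halting times are bounded, and $\brho=0$.
\end{itemize}
Berger's results now give (a) and (b).

For (c), start from the example in (a). First add on-site disorder as in \eqref{onsite}, with $S=\{0,1/2\}$. The set of modes becomes diagonally complete, and $\brho\ge1$. For periodic $\sigma$, the transition graph of the automaton on $V/\Gamma$ has no cycle. So all the matrices $H^\chi$ are triangular in a suitable order, and $\brho_\per=1/2$.

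Next, take instead the direct sum of the example with $1/(4n)$ times the adjacency operator of $\Z^n$. Then $\brho=1$ and $\brho_\per=1/2$. None of the new blocks $a_e$ with $|e|=1$ is a scalar matrix. After conjugating all blocks by one generic matrix in $\mathrm{GL}(d+1,\mathbb R)$, these blocks have no zero entry. The family is now irreducible, and its spectra are unchanged.
\end{proof}

\section{Concluding remarks}

The example of Section~\ref{sec5} shows what is new in dimension two. A signal can be forced to cover a square of side $r$, which takes about $r^2$ steps, while it moves a distance of order $r$. It can check an aperiodic pattern along the way, and it never closes a loop, so periodic determinants do not detect it. Its Green function violates \eqref{E}.

Under the closing property, Proposition~\ref{continuation} shows that such faster than exponential growth is the only obstruction to the Gel'fand--Berger--Wang formula. Irreducible coupling together with on-site disorder excludes it. Both can be introduced by an arbitrarily small perturbation, which is why the robust criterion holds in every dimension.

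\begin{thebibliography}{99}
\small

\bibitem{BLR} L.~Backes, B.~Rilho Lemos and B.~Rocha, Periodic approximation of Lyapunov exponents for cocycles admitting invariant holonomies, arXiv:2608.23481.

\bibitem{BW} M.~A.~Berger and Y.~Wang, Bounded semigroups of matrices, Linear Algebra Appl. 166 (1992), 21--27.

\bibitem{Ber} R.~Berger, The undecidability of the domino problem, Mem. Amer. Math. Soc. 66 (1966).

\bibitem{Boc} J.~Bochi, An isolated Lyapunov exponent, arXiv:2503.23054.

\bibitem{CCL} S.~N.~Chandler-Wilde, R.~Chonchaiya and M.~Lindner, On spectral inclusion sets and computing the spectra and pseudospectra of bounded linear operators, arXiv:2401.03984.

\bibitem{CD} S.~N.~Chandler-Wilde and E.~B.~Davies, Spectrum of a Feinberg--Zee random hopping matrix, J. Spectr. Theory 2 (2012), 147--179.

\bibitem{CT} J.-M.~Combes and L.~Thomas, Asymptotic behaviour of eigenfunctions for multiparticle Schr\"odinger operators, Comm. Math. Phys. 34 (1973), 251--270.

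\bibitem{Dai} X.~Dai, Robust periodic stability implies uniform exponential stability of Markovian jump linear systems and random linear ordinary differential equations, arXiv:1307.4209.

\bibitem{Dav} E.~B.~Davies, Spectral theory of pseudo-ergodic operators, Comm. Math. Phys. 216 (2001), 687--704.

\bibitem{DS} R.~L.~Dobrushin and S.~B.~Shlosman, Completely analytical interactions: constructive description, J. Stat. Phys. 46 (1987), 983--1014.

\bibitem{Gra} \L.~Grabowski, Vanishing of $\ell^2$-cohomology as a computational problem, Bull. Lond. Math. Soc. 47 (2015), 233--247.

\bibitem{Hag} R.~Hagger, On the spectrum and numerical range of tridiagonal random operators, arXiv:1407.5486.

\bibitem{HN} N.~Hatano and D.~R.~Nelson, Localization transitions in non-Hermitian quantum mechanics, Phys. Rev. Lett. 77 (1996), 570--573.

\bibitem{HMT} P.~Hege, M.~Moscolari and S.~Teufel, Computing the spectrum and pseudospectrum of infinite-volume operators from local patches, arXiv:2403.19055.

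\bibitem{Kal} B.~Kalinin, Liv\v sic theorem for matrix cocycles, Ann. of Math. 173 (2011), 1025--1042.

\bibitem{Kari} J.~Kari, Reversibility and surjectivity problems of cellular automata, J. Comput. System Sci. 48 (1994), 149--182.

\bibitem{KM} W.~Kirsch and F.~Martinelli, On the spectrum of Schr\"odinger operators with a random potential, Comm. Math. Phys. 85 (1982), 329--350.

\bibitem{Koz} V.~Kozyakin, The Berger--Wang formula for the Markovian joint spectral radius, Linear Algebra Appl. 448 (2014), 315--328.

\bibitem{Mor} I.~D.~Morris, The generalised Berger--Wang formula and the spectral radius of linear cocycles, J. Funct. Anal. 262 (2012), 811--824.

\bibitem{PL} O.~Penrose and J.~L.~Lebowitz, On the exponential decay of correlation functions, Comm. Math. Phys. 39 (1974), 165--184.

\bibitem{Ran} T.~Ransford, Potential Theory in the Complex Plane, Cambridge University Press, 1995.

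\bibitem{Reg} G.~Regts, Absence of zeros implies strong spatial mixing, Probab. Theory Related Fields 186 (2023), 621--641.

\bibitem{Rump} S.~M.~Rump, Theorems of Perron--Frobenius type for matrices without sign restrictions, Linear Algebra Appl. 266 (1997), 1--42.

\end{thebibliography}
\end{document}
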